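# Learning Wasserstein-Stable Set Functions: Minimax Sample Complexity at Every Set Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A Wasserstein-Lipschitz function of $N$ points in $[0,1]^D$ can be learned to a fixed absolute error from a number $M$ of labeled sets that does not depend on $N$. When the elements are independent, however, such a function typically varies by only $O(N^{-1/2})$, so for large sets a constant predictor already meets this guarantee. We determine the minimax error jointly in $M$, $N$ and the strength of dependence among the elements, up to factors depending only on $D$. For independent elements with an unknown distribution, error $\varepsilon/\sqrt N$ takes $\exp(\Theta(\varepsilon^{-2D/(D+2)}))$ labeled sets. For point clouds sampled from random $\beta$-smooth densities, we prove a phase transition: the error falls by a polynomial factor in $N$ as $\log M$ crosses order $N^{D/(2\beta+D)}$. All upper bounds use random training sets. All lower bounds allow exact labels at adaptively chosen inputs.

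## 1 Introduction

Point clouds, particle systems and scenario sets in stochastic optimization are unordered inputs. Their labels often depend stably on the empirical measure. DeepSets (Zaheer et al., 2017) model such labels by averaging a feature vector over the elements and decoding the average.

Anonymous (2027) proved that, for Wasserstein-stable targets, the latent dimension and sample complexity of DeepSets can be bounded independently of the set size $N$. That work also proposed permutation-aware maximin sampling (PAMS) to save labels. Its sample bound is expressed through network sizes that are not quantified, and it has no matching lower bound.

The scale of the error also matters. The experiments in that work use independent elements, for which a stable target has standard deviation $O(N^{-1/2})$. A predictor is informative only below this scale, where distribution-free sample bounds grow with $N$ again. This leaves the question: *how many labeled sets are necessary and sufficient, at each accuracy and each set size?*

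Our contributions are as follows.

▷ **The minimax rate.** Theorem 4.1 gives matching bounds on a scale of input distributions that runs from independent elements to arbitrary dependence.

▷ **N-independent learning at the fluctuation scale.** Corollary 4.2 shows that independent elements need $\exp(\Theta(\varepsilon^{-2D/(D+2)}))$ sets for error $\varepsilon/\sqrt N$. The exponent is below 2 in every dimension. A least-squares predictor attains the rate without knowing the element distribution.

▷ **A phase transition for sampled point clouds.** Theorem 4.3 treats sets that are each drawn from their own random smooth density. Multiplying $\log M$ by a constant can then reduce the error by a factor of order $N^{D/(2\beta+D)}$.

▷ **Limits of label selection.** No selection rule improves these rates. Nearest-neighbor prediction has a strictly worse rate, even with PAMS (Sec. 5).

## 2 Related Work

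Covering the element space gives latent dimensions independent of $N$ (Chen & Wang, 2023; Anonymous, 2027). Covering the space of measures gives distribution-free learning rates. The distribution-free endpoint of Theorem 4.1 is of this standard kind, and we include it for completeness. Distribution regression (Póczos et al., 2013) has inputs like those of Theorem 4.3, but its labels depend on the hidden density. Ours depend on the observed set.

Table 1: Learning guarantees. The last four rows assume $\log M\le N$.

| Study | Inputs | Error |
|---|---|---|
| Anonymous (2027) | Arbitrary sets | Tends to 0 uniformly in $N$ |
| Liu (2026) | Known product law on a Hilbert space, variances $j^{-a}$, $a>1$ | $\asymp(\log M)^{-(a+1)/2}$ |
| Theorem 4.1 | Arbitrary sets | $\asymp(\log M)^{-1/D}$ |
| Theorem 4.1 | Independent elements, unknown law | $\asymp N^{-1/2}(\log M)^{-1/2-1/D}$ |
| Theorem 4.1 | Bounded dependence | Matching bounds at every strength |
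| Theorem 4.3 | Random smooth densities | Matching bounds on both sides of a transition |

For a fixed finite group and large samples, invariance effectively multiplies the sample size by the order of the group (Bietti et al., 2021; Tahmasebi & Jegelka, 2023). Our rate contains the corresponding factor $(N!\,M)^{-1/(ND)}$ when $\log M\ge N$. Bachmayr et al. (2024) count symmetric polynomials to obtain approximation bounds uniform in $N$, and Lemma A.3 is a count of this type. Tahmasebi & Weber (2026) study related scaling laws for size generalization.

The closest rates concern Lipschitz maps on Hilbert spaces under Gaussian or product laws (Adcock et al., 2024; Liu, 2026). Formally setting $a=2/D$ in Liu's scalar rate gives our exponent for independent elements. That theorem needs $a>1$, which excludes every $D\ge2$. Our setting also has a non-Hilbertian metric, finite $N$, an unknown input law and dependence.

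The upper bounds develop the low-degree method (Linial et al., 1993), which Blais et al. (2010) extended to unknown product distributions. Balancing smoothing against spectral decay follows Chung et al. (1996). We also use the leave-one-out argument of Forster & Warmuth (2002), the random ball partitions of Charikar et al. (1998), and the soft-covering argument of Wyner (1975).

## 3 Problem Setting

### 3.1 Stable Permutation-Invariant Functions

Let $\mathcal K=[0,1]^D$, with Euclidean norm $|\cdot|$. For $\mathbf x\in\mathcal K^N$, put $\mu_{\mathbf x}=N^{-1}\sum_i\delta_{x_i}$.

**Assumption 1 (Wasserstein stability).** The target is $f(\mathbf x)=F(\mu_{\mathbf x})$, where $F:\mathcal P(\mathcal K)\to\mathbb R$ is 1-Lipschitz for $W_1$.

Thus $f$ is permutation-invariant, its oscillation is at most $\sqrt D$, and

$$|f(\mathbf x)-f(\mathbf x')|\le W_1(\mu_{\mathbf x},\mu_{\mathbf x'})=\min_{\gamma\in S_N}\frac1N\sum_i|x_i-x'_{\gamma(i)}|.\tag{1}$$

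A Lipschitz constant $L_F$ multiplies all errors by $L_F$.

### 3.2 Input Distributions

**Definition 3.1 (Bounded dependence).** For $0\le\kappa<\infty$, the class $\mathfrak D_\kappa$ consists of the laws $P$ on $\mathcal K^N$ such that $P\le e^\kappa\pi^{\otimes N}$ for some $\pi\in\mathcal P(\mathcal K)$. The class $\mathfrak D_\infty$ contains all laws.

No regularity of $\pi$ is assumed, and $\mathfrak D_0$ is the class of i.i.d. laws. The class $\mathfrak D_\kappa$ includes i.i.d. sets conditioned on any event of probability at least $e^{-\kappa}$. It also includes a set chosen by any rule from a pool of at most $e^\kappa$ i.i.d. sets.

**Definition 3.2 (Sampled point clouds).** For $\beta>0$, call a probability density $\pi$ on $\mathcal K$ *admissible* if $\pi\ge1/2$ and the Hölder norm $\|\pi-1\|_{C^\beta}$ is at most 1. The class $\mathfrak S_\beta$ consists of the laws $\int\pi^{\otimes N}\,d\Pi(\pi)$, where $\Pi$ is any distribution on admissible densities.

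### 3.3 Learning Problem

A *passive* learner observes independent $X^{(1)},\dots,X^{(M)}\sim P$ with their exact labels, and does not know $P$. For an independent test set $X\sim P$, define

$$\mathcal E(\mathfrak D)=\inf_{\hat f}\ \sup_{P\in\mathfrak D,\,F}\big(\mathbb E(\hat f(X)-f(X))^2\big)^{1/2}.$$

An *active* learner knows $P$, may randomize, and queries $F$ at $M$ adaptively chosen measures. Write $\mathcal E^{\rm act}(\mathfrak D)$ for its minimax error. It can simulate a passive learner, so $\mathcal E^{\rm act}\le\mathcal E$.

Positive constants $c,C$, including those implicit in $\asymp$, depend only on $D$ and, where present, $\beta$. They may change between lines. Throughout, $N\ge5$, $M\ge3$, and

$$s=\min\{N,\log M\},\qquad r=s^{-1/D}M^{-1/(ND)},\qquad p=1+\kappa.$$

## 4 Main Results

### 4.1 From Independent Elements to Arbitrary Sets

**Theorem 4.1 (Minimax rate).** *For every $\kappa\in[0,\infty]$,*

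$$\mathcal E^{\rm act}(\mathfrak D_\kappa)\asymp\mathcal E(\mathfrak D_\kappa)\asymp R:=r\,\min\Big\{\frac{1+\kappa}{\sqrt{sN}},\ \sqrt{\frac{1+\kappa}{N}},\ 1\Big\}.$$

*For $\kappa=0$, the lower bound holds with uniformly distributed elements.*

The distribution-free error is $r$, and independence improves it by the factor $\sqrt{sN}$. The error grows linearly in $1+\kappa$ up to $s$, grows as its square root up to $N$, and then saturates. Appendices A and B prove the upper and lower bounds. Inverting the rate at $\kappa=0$ gives the following.

**Corollary 4.2 (Fluctuation-scale sample complexity).** *For $N^{-1/2-1/D}\le\varepsilon\le c$, the least $M$ with $\mathcal E(\mathfrak D_0)\le\varepsilon/\sqrt N$ satisfies*

$$\log M\asymp\varepsilon^{-2D/(D+2)}.$$

For absolute error $\tau$ in this range, the formula reads $\log M\asymp(N\tau^2)^{-D/(D+2)}$, which decreases with $N$. Over $\mathfrak D_\infty$, the same accuracy requires $\log M\ge cN$ whenever $D\ge2$.

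For $\kappa=0$ and $\log M\le N$, our predictor uses $\mathrm{poly}(M,N)$ arithmetic operations. It reads only a histogram with $O(s^{1+D/2})$ bins. It is therefore a DeepSets model with an indicator encoder, whose latent dimension at error $\varepsilon/\sqrt N$ is $O(\varepsilon^{-D})$.

### 4.2 A Phase Transition for Sampled Point Clouds

**Theorem 4.3 (Phase transition).** *Let $s_*=N^{D/(2\beta+D)}$. Both $\mathcal E(\mathfrak S_\beta)$ and $\mathcal E^{\rm act}(\mathfrak S_\beta)$ have order*

$$\begin{cases}(\log M)^{-(1+\beta)/D},&\log M\le c\,s_*,\\[2pt] N^{-1/2}(\log M)^{-1/2-1/D},&C\,s_*\le\log M\le N.\end{cases}$$

At $\log M\asymp s_*$, the ratio of the two expressions has order $s_*$. Below the transition, the rate does not depend on $N$. Above it, sets drawn from an unknown population of densities are as easy to learn from as sets drawn from one density. The proof is in Appendix C.

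### 4.3 Discussion

**Origin of the exponent.** Divide $\mathcal K$ into $s$ cells of side $h=s^{-1/D}$. Fluctuations at this spatial scale contribute variance $O(h^2/N)$. Polynomials of degree $s$ in the cell counts capture all but a fraction $1/s$ of it, and have only $e^{O(s)}$ coefficients. The proof allots higher degrees to coarser scales and lower degrees to finer ones, so that summing over scales loses only a constant.

**Origin of the transition.** A set carries at most $O(s_*)$ nats about its hidden density. Its law can therefore be approximated by a mixture of $e^{O(s_*)}$ i.i.d. laws. Once the learner can fit a polynomial to each component, the rate for independent elements applies.

## 5 Limits of Label Selection

The lower bounds above hold for every adaptive selection rule. Hence PAMS can improve the minimax error of random sampling by at most a constant factor. The choice of predictor has a larger effect.

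**Proposition 5.1 (Partition rules).** *Let $P$ be uniform on $\mathcal K^N$ and $\log M\le cN$. For every measurable partition of $\mathcal K^N$ into at most $M$ parts, there is a 1-Lipschitz $\varphi$ such that $f(\mathbf x)=N^{-1}\sum_i\varphi(x_i)$ has $L^2(P)$-distance at least*

$$c\,N^{-1/2}(\log M)^{-1/D}$$

*from every function that is constant on the parts.*

This applies to one-nearest-neighbor prediction with any metric and design chosen without the labels, including PAMS. For large $N$, such a rule needs $\exp(c\,\varepsilon^{-D})$ labels to reach error $\varepsilon/\sqrt N$. That is superpolynomial in the optimum of Corollary 4.2. The proof is in Appendix D.

## 6 Conclusion

We have determined how the error of learning Wasserstein-stable functions scales with the number of labels, the set size and the dependence among elements.

Three limitations remain. (i) The constants depend on $D$, and a constant factor in error can correspond to a polynomial change in $M$. Useful label savings from active selection are therefore not excluded. (ii) Theorem 4.3 does not resolve the window between $cs_*$ and $Cs_*$, and its learners are not claimed to be efficient. (iii) We treat exact labels and do not analyze gradient-based training.

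# Appendix

## A Proof of the Upper Bound

Sec. A.1 reduces learning to approximation by a linear space. Secs. A.2 and A.3 construct two such spaces, neither of which depends on $\pi$. Sec. A.4 assembles the bound.

### A.1 Least Squares with a Fallback

Let $V$ be a finite-dimensional space of functions, and let $\tilde f$ be any learner. Set $X^{(M+1)}=X$. Let $\mathsf A$ be the orthogonal projection of $\mathbb R^{M+1}$ onto $\{(g(X^{(j)}))_j:g\in V\}$, and put $\lambda=\mathsf A_{M+1,M+1}$. Predict

$$\hat f(X)=\begin{cases}(1-\lambda)^{-1}\sum_{j\le M}\mathsf A_{M+1,j}f(X^{(j)}),&\lambda\le1/2,\\ \tilde f(X),&\lambda>1/2.\end{cases}$$

The first line is the ordinary least-squares prediction.

**Lemma A.1 (Prediction error).**

$$\|\hat f(X)-f(X)\|_2\le2\operatorname{dist}_{L^2(P)}(f,V)+\Big(\frac{2\,\mathbb E\operatorname{rank}\mathsf A}{M+1}\Big)^{1/4}\|\tilde f(X)-f(X)\|_4.$$

*Proof.* Let $y=(f(X^{(j)}))_{j\le M+1}$. When $\lambda\le1/2$, the error is $(y-\mathsf Ay)_{M+1}/(1-\lambda)$. By exchangeability, for every $g\in V$,

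$$\mathbb E(y-\mathsf Ay)_{M+1}^2=\frac{\mathbb E|y-\mathsf Ay|^2}{M+1}\le\|f-g\|_{L^2(P)}^2.$$

Exchangeability also gives $\mathbb E\lambda=\mathbb E\operatorname{rank}\mathsf A/(M+1)$. The Markov and Cauchy–Schwarz inequalities bound the contribution of $\{\lambda>1/2\}$. □

### A.2 A Multiscale Polynomial Space

The *level-$l$ cells* are the $2^{lD}$ dyadic cubes of side $2^{-l}$, with boundaries assigned so that the partitions are nested. Let $E_l$ be conditional expectation onto these cells in $L^2(\pi)$. Write $Q=\pi^{\otimes N}$ and $E_{\mathbf l}=E_{l_1}\otimes\dots\otimes E_{l_N}$.

**Lemma A.2 (Conditional concentration).** *If $P\le e^\kappa Q$, then*

$$\|f-E_{\mathbf l}f\|_{L^4(P)}\le\frac{C\sqrt p}{N}\Big(\sum_i4^{-l_i}\Big)^{1/2}.$$

*Proof.* Under $Q$, the elements remain independent after conditioning on their cells. By (1), moving element $i$ within its cell changes $f$ by at most $\sqrt D\,2^{-l_i}/N$. Put $b^2=DN^{-2}\sum_i4^{-l_i}$. McDiarmid's inequality gives

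$$P(|f-E_{\mathbf l}f|>t)\le\min\{1,\,2e^{\kappa-2t^2/b^2}\}.$$

Integrating this tail proves the claim. □

Fix an integer $k\ge1$ and a budget $\Lambda\ge1$. Put $h=2^{-k}$ and $n=2^{kD}$. Let $L$ be the least integer with $4^{L-k}\ge\Lambda$. Assign costs to levels by

$$a_0=0,\qquad a_l=8^{l-k}\ \ (1\le l\le k),\qquad a_l=3^{l-k}\ \ (k\le l\le L),\qquad a_{L+1}=\infty.$$

Let $U_l$ be the space of functions constant on level-$l$ cells. Starting from the constant $1$, extend a basis of $U_{l-1}$ to a basis of $U_l$ for $l=1,\dots,L$. A function $u$ added at level $l$ has cost $a(u)=a_l$.

Define $V(k,\Lambda)$ as the span of the symmetrizations of products $u_1(x_1)\cdots u_N(x_N)$ of basis functions with $\sum_i a(u_i)\le\Lambda$.

Every function in this space depends only on the level-$L$ histogram, which has at most $(2\sqrt\Lambda)^Dn$ bins. Up to scaling, the spanning functions are coefficients of $\prod_i(1+\sum_{u\ne1}t_uu(x_i))$. The retained monomials are closed under taking divisors, so $N$ truncated multiplications evaluate them all.

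**Lemma A.3 (Dimension).** *We have $\dim V(k,\Lambda)\le e^{\Lambda+Cn}$. If $n\ge2N$, then also $\dim V(k,\Lambda)\le e^\Lambda(Cn/N)^N$.*

*Proof.* A spanning function is determined by the multiplicities of its nonconstant factors. Bounding the indicator of the budget constraint by $e^{\Lambda-\sum_i a(u_i)}$ gives

$$\dim V\le e^\Lambda\prod_{u\ne1}(1-e^{-a(u)})^{-1}.$$

Now $-\log(1-e^{-a})$ is at most $\log(2/a)$ for $a\le1$, and at most $2e^{-a}$ for $a\ge1$. The logarithm of the product is therefore at most

$$n\sum_{j\ge0}2^{-jD}\log(2\cdot8^j)+2n\sum_{j\ge1}2^{jD}e^{-3^j}\le Cn.$$

For the second bound, include the constant factor, so that the multiplicities sum to $N$. With $z=N/n\le1/2$,

$$\dim V\le e^\Lambda z^{-N}\prod_u(1-ze^{-a(u)})^{-1}\le e^\Lambda z^{-N}\exp\Big(2z\sum_ue^{-a(u)}\Big).$$

The last sum is at most $Cn$. □

**Lemma A.4 (Approximation).** *For $\kappa<\infty$ and $P\in\mathfrak D_\kappa$,*

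$$\operatorname{dist}_{L^2(P)}\big(f,V(k,\Lambda)\big)\le\frac{Cph}{\sqrt{\Lambda N}}.$$

*Proof.* **Step 1: smooth by resampling.** Put $\theta=p/\Lambda$. The numbers $q_l=e^{-\theta a_l}-e^{-\theta a_{l+1}}$, for $0\le l\le L$, form a probability vector. They satisfy

$$\sum_lq_l4^{-l}\le\theta\sum_{l<L}a_{l+1}4^{-l}+4^{-L}\le C\theta h^2.$$

Let $S=(\sum_lq_lE_l)^{\otimes N}$. This is the average of $E_{\mathbf l}$ over independent levels $l_i\sim q$. Lemma A.2 and the Minkowski and Jensen inequalities give

$$\|f-Sf\|_{L^2(P)}\le Ch\sqrt{p\theta/N}=\frac{Cph}{\sqrt{\Lambda N}}.\tag{2}$$

The same bound holds in $L^2(Q)$.

**Step 2: truncate the spectrum.** Set $\Delta_0=E_0$, $\Delta_l=E_l-E_{l-1}$ for $1\le l\le L$, and $\Delta_{L+1}=\mathrm{Id}-E_L$. Their tensor products $\Delta_{\mathbf l}$ decompose $L^2(Q)$ orthogonally. On the range of $\Delta_{\mathbf l}$, the operator $S$ multiplies by $e^{-\theta a(\mathbf l)}$, where $a(\mathbf l)=\sum_ia_{l_i}$. Define

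$$g=\sum_{a(\mathbf l)\le\Lambda}e^{-\theta a(\mathbf l)}\Delta_{\mathbf l}f.$$

Each term has a version in $U_{l_1}\otimes\dots\otimes U_{l_N}$. Since the costs increase with the level and $g$ is symmetric, $g$ has a version in $V(k,\Lambda)$.

For $a>\Lambda$ we have $e^{-\theta a}\le2e^{-p}(1-e^{-\theta a})$. Hence

$$\|Sf-g\|_{L^2(P)}\le e^{\kappa/2}\|Sf-g\|_{L^2(Q)}\le2e^{\kappa/2-p}\|f-Sf\|_{L^2(Q)}.$$

Combining this with (2) completes the proof. □

### A.3 Rounded Histograms

Keep $k,h,n$ as above and fix $0<\eta\le1$. Let $H_l(\nu)$ be the vector of level-$l$ cell masses of a measure $\nu$, and write $H_l(\mathbf x)=H_l(\mu_{\mathbf x})$.

For $1\le l\le k$, round each entry of $H_l(\mathbf x)$ down to a multiple of $\eta\,4^{l-k}2^{-lD}$. Inputs with the same rounded vectors form a *bucket*.

Write $f_\pi=E_{(k,\dots,k)}f$. We define it everywhere by using the uniform conditional law on cells of zero $\pi$-mass.

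**Lemma A.5 (Buckets).** *For every $\pi$:*

*(a) The function $f_\pi$ varies by at most $Ch\eta$ on each bucket.*

*(b) At most $e^{Cn}$ buckets meet $\{\mathbf x:\|H_k(\mathbf x)-H_k(\pi)\|_1\le10\eta\}$.*

*(c) $\pi^{\otimes N}\big(\|H_k(X)-H_k(\pi)\|_1>3\eta\big)\le2^ne^{-4N\eta^2}$.*

*Proof.* (a) Take $\mathbf x,\mathbf x'$ in one bucket. Match their elements greedily, first within level-$k$ cells and then within successively coarser cells. After level $l$, the unmatched fraction is $\frac12\|H_l(\mathbf x)-H_l(\mathbf x')\|_1\le\eta\,4^{l-k}$.

Couple the resampled elements so that pairs matched at level $k$ coincide. Pairs matched at level $l<k$ stay within distance $\sqrt D\,2^{-l}$. By (1),

$$|f_\pi(\mathbf x)-f_\pi(\mathbf x')|\le\sqrt D\sum_{l<k}2^{-l}\eta\,4^{l+1-k}\le Ch\eta.$$

(b) Coarsening contracts the $\ell_1$ distance. In rounding units, the level-$l$ vector thus lies within $\ell_1$ distance $(10\cdot4^{k-l}+1)2^{lD}$ of a fixed integer vector. This leaves at most $(C4^{k-l})^{2^{lD}}$ choices. Their product over $l\le k$ is at most $e^{Cn}$.

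(c) Apply Hoeffding's inequality to each of the $2^n$ unions of cells. □

### A.4 Proof of the Upper Bound in Theorem 4.1

Let $C_0$ be a large constant, fixed in Case 2.

**Case 1: $\log M\le C_0N$.** Put $\eta=\min\{1,\sqrt{p/N}\}$. Here $r\asymp s^{-1/D}$ and $R\ge cs^{-1/2-1/D}\eta$.

Use the first label as the fallback. Its $L^4$ error is at most $C\eta$, by Lemma A.2 with $\mathbf l=0$ and the oscillation bound. For bounded $s$, this predictor alone suffices.

Otherwise, take the largest $k$ with $n\le c's$, where $c'$ is a small constant. Then $h\asymp r$. By Lemma A.1, it suffices to find $V$ with

$$\operatorname{dist}_{L^2(P)}(f,V)\le CR,\qquad \mathbb E\operatorname{rank}\mathsf A\le Ce^{-s/2}(M+1).\tag{3}$$

If $p\le s$, take $V=V(k,s/4)$. Lemma A.3 gives $\dim V\le e^{s/2}$. Since $M\ge e^s$, Lemma A.4 yields (3).

If $s<p\le N$, let $V$ consist of the functions constant on buckets. Lemmas A.2 and A.5(a) bound the approximation error by $Ch\eta$. By parts (b) and (c), a fixed family of $e^{Cn}\le e^{s/2}$ buckets has $P$-mass at least $1-e^\kappa2^ne^{-4p}\ge1-e^{-s}$. The rank is the number of occupied buckets, so (3) holds.

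If $p>N$, use the same space with $\eta=1$ and take $\pi$ uniform. Then $|f-f_\pi|\le\sqrt D\,h$ everywhere, and part (b) counts all buckets. Thus (3) holds for every $P$.

**Case 2: $\log M>C_0N$.** Now $s=N$ and $R=r\min\{p/N,1\}$. Take the largest $k$ with $(C'n/N)^N\le M$, where $C'\ge2e$ is a large constant. Choose $C_0$ large enough that $n\ge2N$. Then $h\asymp r$.

For $V=V(k,N)$, Lemma A.3 gives $\dim V\le e^{-N}M$. If $p\le N$, Lemma A.4 bounds the approximation error by $CR$. If $p>N$, note that $V$ contains every function of the level-$k$ histogram, because $Na_k=N$. Even the uniform approximation error is then at most $\sqrt D\,h$.

As the fallback, use the label of the $W_1$-nearest training set, and let $d$ be its distance from $X$. For any partition into $K$ parts, the test input falls in a part containing no training input with probability at most $K/M$. There are at most $(e(1+2^{lD}/N))^N$ level-$l$ histograms. Hence, for $l\le k$,

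$$\Pr(d>\sqrt D\,2^{-l})\le(2e)^N/M+2^{-(k-l)DN}.$$

Since $DN\ge5$, summing over levels gives $\mathbb Ed^4\le Ch^4+C(2e)^N/M$. For large $C_0$, we have $(2e)^N/M\le N^{-4}M^{-4/5}\le r^4$. The fallback term in Lemma A.1 is therefore at most $Ce^{-N/4}r\le CR$. □

## B Proof of the Lower Bound

We construct many separated sets of inputs and hide an independent sign on each. In this appendix, $Q$ is the uniform law on $\mathcal K^N$.

### B.1 Separated Sets

**Lemma B.1 (Hidden signs).** *Let $A_1,A_2,\dots\subset\mathcal K^N$ be Borel sets at mutual $W_1$-distance at least $2\delta$, with union $A$. Suppose that $P(A_j)\le P(A)/(2M)$ for all $j$. Then every active learner has worst-case error at least $\delta\sqrt{P(A)/2}$ under $P$.*

*If these conditions hold for $Q$, and $Q(A)\ge ce^{-\kappa}$, then $\mathcal E^{\rm act}(\mathfrak D_\kappa)\ge c'\delta$.*

*Proof.* Identify inputs with their empirical measures. For independent fair signs $\sigma_j$, put

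$$F(\mu)=\sum_j\sigma_j\big(\delta-W_1(\mu,A_j)\big)_+.$$

At most one term is nonzero at any point. If different terms are nonzero at $\mu$ and $\nu$, their absolute values sum to at most $W_1(\mu,\nu)$, by the triangle inequality. Thus $F$ is 1-Lipschitz.

Each query reveals at most one sign, and the unrevealed signs remain fair. The average squared error is at least $\delta^2(P(A)-M\sup_jP(A_j))\ge\delta^2P(A)/2$.

For the second claim, put $\alpha=\min\{1,e^\kappa Q(A)\}$ and take $P=\alpha Q(\cdot\mid A)+(1-\alpha)Q(\cdot\mid A^c)$. Since $\alpha\ge Q(A)$, this law satisfies $P\le e^\kappa Q$. □

**Lemma B.2 (Ball carving in a quotient).** *Let $\Gamma$ be a finite group of linear isometries of an $n$-dimensional normed space, and put $d(z,z')=\min_{\gamma\in\Gamma}\|z-\gamma z'\|$. Let $\nu$ be a compactly supported probability measure, and let $0<\delta\le\varrho/3$. There are Borel sets $B_j$ at mutual $d$-distance at least $2\delta$, each contained in a $d$-ball of radius $\varrho$, such that*

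$$\nu\Big(\bigcup_jB_j\Big)\ge e^{-3n\delta/\varrho}.$$

*Proof.* Put $t=(\varrho-\delta)/(\varrho+\delta)\ge e^{-3\delta/\varrho}$. We first compare the volumes of concentric $d$-balls.

Assign each point to its nearest point in the orbit $\Gamma z$, breaking ties in a fixed order. By the triangle inequality, each resulting cell is star-shaped about its orbit point. Shrinking each cell by the factor $t$ therefore maps the $d$-ball of radius $\varrho+\delta$ about $z$ injectively into the one of radius $\varrho-\delta$. The volume ratio is at least $t^n$.

Draw centers $z_1,z_2,\dots$ independently and uniformly from a box containing the $(\varrho+\delta)$-neighborhood of $\Gamma\operatorname{supp}\nu$. Put $z$ in $B_j$ if $z_j$ is the first center within distance $\varrho+\delta$ of $z$, and $d(z,z_j)\le\varrho-\delta$.

For $j<j'$, comparing distances to $z_j$ shows that $d(B_j,B_{j'})\ge2\delta$. Each point of $\operatorname{supp}\nu$ is covered with probability at least $t^n$. Some realization therefore covers mass at least $t^n$. □

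### B.2 Cell Statistics

Fix a nonzero, odd, smooth, 1-Lipschitz function $\psi$ with compact support in $(-1/2,1/2)^D$. Then $|\psi|\le1/2$. Put $v=\int\psi^2$.

Divide $\mathcal K$ into $n\le N$ equal cubes of side $h=n^{-1/D}$, with centers $z_b$. Define

$$\psi_b(x)=h\,\psi\big((x-z_b)/h\big),\qquad T_b(\mathbf x)=\frac1N\sum_i\psi_b(x_i).$$

Each $\psi_b$ is 1-Lipschitz and vanishes outside its cube, so $\sum_b|\psi_b(x)-\psi_b(y)|\le|x-y|$. Hence $T$ is 1-Lipschitz from $W_1$ to $\ell_1^n$.

Reflecting cube $b$ about its center preserves $Q$ and changes only the sign of $T_b$. Given $(|T_b|)_b$, the signs are therefore independent and fair. Zero entries are assigned auxiliary fair signs.

We have $\mathbb ET_b^2=vh^2/(nN)$. Since $n\le N$,

$$\mathbb ET_b^4\le3(\mathbb ET_b^2)^2+h^4/(nN^3)\le(3+v^{-2})(\mathbb ET_b^2)^2.$$

The Paley–Zygmund inequality gives a constant $c_0\in(0,1/2]$ with

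$$Q(|T_b|\ge t_0)\ge2c_0,\qquad t_0=h\sqrt{v/(2nN)}.\tag{4}$$

From now on, $n$ is the least $D$-th power of an integer that is at least $24s/c_0$. Thus $n\asymp s$.

**Lemma B.3 (Tilted laws).** *Suppose that $s=\log M$, $\eta\le1$ and $N\eta^2\ge C_1n$, where $C_1=384/v$. For $\sigma\in\{\pm1\}^n$, let*

$$\pi_\sigma=1+\frac\eta h\sum_b\sigma_b\psi_b.$$

*There are a subgroup $\mathcal C\subset\{\pm1\}^n$ with $|\mathcal C|\ge2M$, and sets $(A_\sigma)_{\sigma\in\mathcal C}$ at mutual $W_1$-distance at least $v\eta h/4$, such that*

$$\pi_\sigma^{\otimes N}(A_\sigma)\ge\tfrac12,\qquad Q(A_\sigma)\ge\tfrac14e^{-N\eta^2}.$$

*These sets have equal mass under $Q$, and also under $|\mathcal C|^{-1}\sum_{\sigma\in\mathcal C}\pi_\sigma^{\otimes N}$.*

*Proof.* The Gilbert–Varshamov bound provides a subgroup with Hamming distance at least $n/4$ and size at least $e^{n/8}\ge2M$.

Under $\pi_\sigma^{\otimes N}$, the mean of $T$ is $m_\sigma=v\eta h\sigma/n$, and

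$$\mathbb E\|T-m_\sigma\|_1\le h\sqrt{3vn/(2N)}\le v\eta h/16.$$

Let $A_\sigma=\{\|T-m_\sigma\|_1\le v\eta h/8\}$. The means are at least $v\eta h/2$ apart, which gives the separation. Markov's inequality gives the first mass bound.

Since $\int\pi_\sigma^2\le1+\eta^2$, Cauchy–Schwarz gives $1/4\le Q(A_\sigma)(1+\eta^2)^N$, and hence the second mass bound. Finally, the reflections indexed by $\mathcal C$ preserve both laws and permute the sets transitively. □

### B.3 Proof of the Lower Bound in Theorem 4.1

The classes $\mathfrak D_\kappa$ increase with $\kappa$, and $R$ is constant for $p\ge N$. We may therefore assume $p\le N$. Fix a small constant $c_1$.

**Case 1: $s\ge c_1N$.** Here $R\asymp N^{-1/D}M^{-1/(ND)}p/N$. Apply Lemma B.2 to $Q$ on $\mathbb R^{ND}$, with norm $N^{-1}\sum_i|x_i|$ and $\Gamma=S_N$. Take

$$\varrho=cN^{-1/D}M^{-1/(ND)},\qquad\delta=\frac{\varrho p}{3ND}.$$

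The resulting sets have total mass at least $e^{-p}$.

A norm ball of radius $\varrho$ lies in an $\ell_1$ ball of radius $ND\varrho$, so its volume is at most $(2e\varrho)^{ND}$. For small $c$, each set therefore has mass at most $N!\,(2e\varrho)^{ND}\le e^{-N}/(2M)$. Lemma B.1 gives error at least $c\delta\asymp R$.

**Case 2: $s<c_1N$ and $p\le s$.** Now $s=\log M$, and $n\le N$ if $c_1$ is small. Let $G$ be the event that $|T_b|\ge t_0$ for at least $c_0n$ indices. By (4), $Q(G)\ge c_0$. Put $Q'=Q(\cdot\mid G)$ and $\varrho=c_0nt_0/4$.

Fix $z\in\mathbb R^n$ and condition on $(|T_b|)_b$. At each index with $|T_b|\ge t_0$, the event $|T_b-z_b|\ge t_0$ has probability at least $1/2$, independently of the others. Hoeffding's inequality gives

$$Q'(\|T-z\|_1\le\varrho)\le e^{-c_0n/8}\le e^{-3s}\le e^{-p}/(2M).$$

Apply Lemma B.2 to the law of $T$ under $Q'$, with the trivial group and $\delta=\varrho p/(3n)$. The sets $A_j=G\cap T^{-1}(B_j)$ satisfy the hypotheses of Lemma B.1, with $Q(A)\ge c_0e^{-p}$. The error is at least

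$$c\delta\asymp pt_0\asymp\frac{p\,s^{-1/D}}{\sqrt{sN}}\asymp R.$$

**Case 3: $s<c_1N$ and $s<p\le N$.** If $p\le C_1n$, apply Case 2 with $p=s$. This changes $R$ only by a constant factor.

Otherwise, apply Lemma B.3 with $\eta=\sqrt{p/N}$. Lemma B.1 gives error at least $ch\eta\asymp R$. □

## C Proof of the Phase Transition

We use the following standard results.

- **Entropy** (Kolmogorov & Tikhomirov, 1959). For $0<\eta\le1$, the admissible densities contain a uniform-norm $\eta$-net of size $J\le\exp(C\eta^{-D/\beta})$.
- **Minimum-distance estimation** (Devroye & Lugosi, 2001, Ch. 6). Given densities $\pi_1,\dots,\pi_J$, there is an index $j(\mathbf x)$, depending only on $\mu_{\mathbf x}$, such that every density $\pi$ satisfies
$$\|\pi_{j(\mathbf x)}-\pi\|_1\le3\min_j\|\pi_j-\pi\|_1+4\max_B|\mu_{\mathbf x}(B)-\pi(B)|.$$
Here $B$ ranges over the at most $J^2$ sets $\{\pi_j>\pi_{j'}\}$.
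- **Polynomial parametrizations** (Anthony & Bartlett, 1999). Suppose that, for each $(\mathbf x,y)$, the condition $g(\mathbf x)>y$ is a polynomial inequality of degree at most $d$ in $W$ parameters. Then the class has pseudo-dimension $O(W\log(2d))$. If predictions are clipped to an interval of length $C$ containing the labels, empirical least squares has expected excess squared risk $O(\sqrt{W\log(2d)\log M/M})$.

In both ranges of Theorem 4.3, $s=\log M$.

### C.1 Lower Bounds

The uniform density is admissible. The lower bound above the transition therefore follows from Theorem 4.1.

Below the transition, use Lemma B.3 with $\eta=ch^\beta$. For small $c$, the densities $\pi_\sigma$ are admissible. The condition $N\eta^2\ge C_1n$ holds when $s$ is at most a small multiple of $s_*$.

Apply Lemma B.1 to $P=|\mathcal C|^{-1}\sum_\sigma\pi_\sigma^{\otimes N}$, for which $P(\bigcup_\sigma A_\sigma)\ge1/2$. The error is at least $c\eta h\asymp s^{-(1+\beta)/D}$.

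### C.2 Upper Bound Below the Transition

Assume $s\le s_*$. For bounded $s$, predicting the first label suffices. Otherwise choose dyadic $k,h,n$ as in Case 1 of Sec. A.4, and set $\eta=h^\beta$. Then $N\eta^2\ge Ns^{-2\beta/D}\ge s$.

Take an $\eta$-net of size $J\le e^{Cn}$, with minimum-distance index $j(\mathbf x)$. Draw $\pi\sim\Pi$ and then $X\sim\pi^{\otimes N}$. If $c'$ is small, Hoeffding's inequality and Lemma A.5(c) show that

$$\|\pi_{j(X)}-\pi\|_1\le7\eta,\qquad\|H_k(X)-H_k(\pi)\|_1\le3\eta,\tag{5}$$

except with probability at most $2J^2e^{-2s}+2^ne^{-4s}\le3e^{-s}$.

For a level-$k$ cell $I$, let $t_I\le1$ be the total variation distance between $\pi(\cdot\mid I)$ and $\pi_j(\cdot\mid I)$. Then $\pi(I)t_I\le\int_I|\pi-\pi_j|$. Coupling within cells gives

$$|f_\pi(\mathbf x)-f_{\pi_j}(\mathbf x)|\le\sqrt D\,h\sum_I\mu_{\mathbf x}(I)t_I.$$

On the event (5), with $j=j(\mathbf x)$, the right side is at most $10\sqrt D\,h\eta$.

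Let $V$ consist of all functions of the pair (bucket, index). Define $g\in V$ by evaluating $f_{\pi_{j(\mathbf x)}}$ at a fixed representative of the bucket of $\mathbf x$. Lemmas A.2 and A.5(a) give

$$\|f-g\|_{L^2(P)}\le C\big(h/\sqrt N+h\eta+e^{-s/2}\big)\le Ch\eta.$$

By Lemma A.5(b), at most $Je^{Cn}\le e^{s/2}$ pairs occur on the event (5). Thus $\mathbb E\operatorname{rank}\mathsf A\le Ce^{-s/2}(M+1)$. Lemma A.1, with the first label as fallback, gives error at most $Ch\eta\asymp s^{-(1+\beta)/D}$.

### C.3 Upper Bound Above the Transition

Assume $Cs_*\le s\le N$, and put $R_0=s^{-1/D}/\sqrt{sN}\ge N^{-2}$. Since $N\le s^{1+2\beta/D}$, any term that is exponentially small in $s$ is $O(R_0^2)$.

**Step 1: discretize.** Let $V=V(k,s/4)$ be the space from Case 1 of Sec. A.4, so $\dim V\le e^{s/2}$. Let $L'$ be the least level with $2^{L'}\ge N^2$. Then $L\le L'$.

Let $\bar f$ be $f$ evaluated at the centers of the level-$L'$ cells containing its inputs. Then $|f-\bar f|\le CR_0$. By Lemma A.4, every $\pi$ has some $g_\pi\in V$ with

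$$\|\bar f-g_\pi\|_{L^2(\pi^{\otimes N})}\le CR_0.$$

These functions depend only on the tuple $\omega$ of level-$L'$ cells. Write $\pi^N(\omega)$ and $P(\omega)$ for its probabilities.

**Step 2: bound the likelihood ratio.** Take a net of radius $\eta_*=\sqrt{s_*/N}$, which has size $J\le e^{Cs_*}$. Let $\bar Q$ be the average of its product laws. Admissible densities are at least $1/2$, so every admissible $\pi$ satisfies

$$\sum_\omega\frac{\pi^N(\omega)^2}{\bar Q(\omega)}\le J(1+2\eta_*^2)^N\le e^{C_2s_*}.$$

Put $u=s/16$ and $B=e^{C_2s_*+2u}$. Under the joint law of $(\pi,\omega)$, apply Markov's inequality to $\pi^N/\bar Q$ and to $\bar Q/P$. This gives

$$\Pr\big(\pi^N(\omega)/P(\omega)>B\big)\le2e^{-u}.$$

**Step 3: replace the prior by a finite mixture.** Define

$$w_\pi=\frac{\pi^N}{P}\,\mathbf 1\{\pi^N/P\le B\},\qquad\bar w=\int w_\pi\,d\Pi.$$

Then $\bar w\le1$ and $\mathbb E_P\bar w\ge1-2e^{-u}$. Hence $P(\bar w<3/4)\le8e^{-u}$.

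Draw $K=\lceil Be^u\rceil$ densities $\pi_1,\dots,\pi_K$ independently from $\Pi$. At each $\omega$, the average of the $w_{\pi_j}$ has variance at most $B/K\le e^{-u}$. By Chebyshev's inequality, some realization satisfies

$$P(\omega)\le\frac2K\sum_j\pi_j^N(\omega)$$

on a set $G$ with $P(G^c)\le24e^{-u}$. If $s\ge16C_2s_*$, then $K\le\lceil e^{s/4}\rceil$.

Define

$$g(\omega)=\frac{\sum_j\pi_j^N(\omega)\,g_{\pi_j}(\omega)}{\sum_j\pi_j^N(\omega)}.\tag{6}$$

Jensen's inequality gives

$$\sum_{\omega\in G}P(\omega)\big(\bar f(\omega)-g(\omega)\big)^2\le\frac2K\sum_j\|\bar f-g_{\pi_j}\|^2_{L^2(\pi_j^{\otimes N})}\le CR_0^2.$$

Clip $g$ to the interval of radius $\sqrt D$ about the first label. This interval contains the range of $f$, so the clipped function has squared risk at most $CR_0^2+Ce^{-u}\le CR_0^2$.

**Step 4: learn the mixture.** Consider all functions of the form (6), with arbitrary elements of $V$ in place of the $g_{\pi_j}$ and arbitrary positive cell weights in place of the $\pi_j$. This class does not depend on $\Pi$. Its number of parameters is

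$$W=K\big(2^{L'D}+\dim V\big)\le Ce^{3s/4}.$$

After clearing the denominator, $g(\omega)>y$ is a polynomial inequality of degree at most $N+1$ in these parameters.

Apply empirical least squares to the clipped class, using the remaining $M-1$ labels and optimization tolerance $R_0^2$. Its expected excess risk is at most $R_0^2+Cs\,e^{-s/8}\le CR_0^2$. Together with Step 3, this proves Theorem 4.3. □

## D Proof of Proposition 5.1

Use $T,n,h,t_0$ from Sec. B.2. Let $Y$ be the index of the part containing $X$, and let $\sigma_b$ be the sign of $T_b$. Write $|T|=(|T_b|)_b$ and $m_b=\mathbb E[\sigma_b\mid Y,|T|]$.

The signs are independent given $|T|$. Pinsker's inequality and the chain rule for mutual information give

$$\sum_b\mathbb Em_b^2\le2\sum_bI(\sigma_b;Y\mid|T|)\le2I(\sigma;Y\mid|T|)\le2s.$$

Conditioning additionally on $|T|$ can only reduce the prediction error. By (4),

$$\sum_b\|T_b-\mathbb E[T_b\mid Y]\|_2^2\ge\sum_b\mathbb E\big[T_b^2(1-m_b^2)\big]\ge t_0^2(2c_0n-2s)\ge c\,h^2/N.$$

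For independent fair signs $\xi_b$, the function $\varphi=\sum_b\xi_b\psi_b$ is 1-Lipschitz and gives the target $f=\sum_b\xi_bT_b$. The average of $\|f-\mathbb E[f\mid Y]\|_2^2$ over $\xi$ equals the left side above. Some choice of signs therefore has error at least $ch/\sqrt N$. Since $h\asymp(\log M)^{-1/D}$, the claim follows. □
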